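\documentclass[twoside,a4paper]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{longtable}
\usepackage{hyperref}
\allowdisplaybreaks
\newtheorem{mcounter}{mcounter}
\newtheorem{proposition}[mcounter]{Proposition}
\newtheorem{lemma}[mcounter]{Lemma}
\newtheorem{corollary}[mcounter]{Corollary}
\newtheorem{facts}[mcounter]{Facts}
\newtheorem{notations}[mcounter]{Notations}
\newtheorem{remark}[mcounter]{Remark}
\newenvironment{proof}{\par\noindent\emph{Proof.} }{\hfill$\square$\par\medskip}
\def\matrixsize#1#2{{({#1}\times{#2})}}
\def\Rank#1#2#3{{\langle{#1},{#2},{#3}\rangle}}
\def\Transpose#1{{{}^{\intercal}#1}}
\def\K{\mathbb{K}}
\def\Q{\mathbb{Q}}
\def\Z{\mathbb{Z}}
\def\R{\mathcal{R}}

\title{A non-commutative algorithm over~$\Q$ for multiplying $\matrixsize{u}{2n}$ by~$\matrixsize{2n}{w}$ matrices using $n(uw+u+w-1)$ multiplications when~$n>\max(u,w)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

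\begin{document}
\maketitle

\begin{abstract}
When the entries commute, the Winograd--Waksman algorithm multiplies a~$\matrixsize{u}{2n}$ matrix by a~$\matrixsize{2n}{w}$ matrix with ${n(uw+u+w-1)}$ multiplications.
We give an explicit non-commutative algorithm with exactly this count, valid for all~${n>\max(u,w)}$ over any field with more than~$n$ elements.
Over~$\Q$, it uses~$168$ multiplications for the format~${4\times12\times5}$, where computer search had reached~$174$.
It uses~$496$ for the format~${7\times16\times7}$, which gives a smaller exponent than Strassen's algorithm.
\end{abstract}

\section{Introduction}
The purpose of this note is to prove the following bound.

\begin{proposition}\label{prop:main}---
Let~$\Rank{u}{v}{w}$ be the least number of multiplications in a bilinear, that is non-commutative, algorithm with coefficients in a field~$\K$ for the product of a~$\matrixsize{u}{v}$ matrix by a~$\matrixsize{v}{w}$ matrix.
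If~$\K$ has more than~$n$ elements, then
\begin{equation}\label{eq:main}
  \Rank{u}{2n}{w}\leq n\,(uw+u+w-1)\quad\textrm{when}\quad n>\max(u,w).
\end{equation}
If~${u+1}$ and~${w+1}$ both divide~$n$, the coefficients can be taken in~$\Z[1/2]$.
\end{proposition}

The rank~$\Rank{u}{v}{w}$ is symmetric in its three arguments~\cite{hopcroft:1973}.
Over~$\Q$, the bound therefore applies to every format whose largest size is even and more than twice each of the other two.

The right-hand side of~(\ref{eq:main}) is the cost of Winograd's inner product algorithm of 1968~\cite{winograd:1968}, as improved by Waksman~\cite{waksman:1970} (see also~\cite{drevet:2011,rosowski:2023}).
That algorithm nearly halves the trivial count.
However, it needs the entries to commute, so it cannot be applied to blocks and it does not have the meaning of a rank.
Proposition~\ref{prop:main} shows that commutativity is unnecessary once the inner dimension is long enough.
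For~${u=2}$, this count is the one obtained by Hopcroft and Kerr in 1971~\cite{hopcroft:1971}.

Our starting point is Sedoglavic's note~\cite{sedoglavic:2017}.
It builds algorithms for small matrices by padding, dividing and peeling, and it identifies the shortage of good rectangular algorithms as the main obstacle to going further.
The rectangular entries of the catalogue~\cite{catalogue} have since been improved mostly by computer search and by combining the schemes so found; see Perminov~\cite{perminov:2026a,perminov:2026b} and the references there.
Over~$\Q$, Proposition~\ref{prop:main} recovers the bound~${\Rank{4}{4}{10}\leq115}$ of~\cite{perminov:2026a} and improves several other bounds of these two works, for instance:
\begin{center}
\begin{tabular}{l|ccccc}
  & $\Rank{4}{5}{12}$ & $\Rank{4}{5}{16}$ & $\Rank{5}{5}{14}$ & $\Rank{5}{5}{16}$ & $\Rank{7}{14}{16}$\\\hline
  \cite{perminov:2026a,perminov:2026b} & $174$ & $235$ & $248$ & $284$ & $1022$\\
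  this note & $168$ & $224$ & $238$ & $272$ & $992$
\end{tabular}
\end{center}
The last value is twice our bound~${\Rank{7}{7}{16}\leq496}$.
The appendix gives a longer list.

The closest earlier method is Pan's trilinear aggregation of two matrix products~\cite{pan:1980}, together with his removal of correction terms by padding with zero sums~\cite{pan:1982}.
Recent accounts and developments can be found in~\cite{schwartz:2025,solomonik:2026}.
Our products have the same shape as Pan's.
We add two ingredients.
First, the indices run through windows that slide along~$\Z$, so that one family of correction terms telescopes and the three sizes become independent.
Second, the input is extended periodically only up to a scalar factor~${\theta\neq1}$, and this twist removes the need to pad the inner dimension.
To see the effect, Pan's identity gives~${\Rank{u}{2u}{u}\leq u^{3}+3u^{2}}$, whereas~(\ref{eq:main}) handles two more columns with only~${u-1}$ more multiplications.

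Sections~\ref{sec:divide} and~\ref{sec:conquer} prove~(\ref{eq:main}).
Section~\ref{sec:example} writes the algorithm out in coordinates and proves the statement on~$\Z[1/2]$.
Section~\ref{sec:ring} gives a second algorithm with the same cost per column, valid over every ring when the long size equals~$uw$.
Both constructions need one long size, and we obtain no new bound for square formats such as~$\matrixsize{7}{7}$.

\section{Divide}\label{sec:divide}
We fix positive integers~$u,w$ and~${n>\max(u,w)}$, a field~$\K$ with more than~$n$ elements, and an element~${\theta\in\K\setminus\{0,1\}}$.
The~$\matrixsize{u}{2n}$ matrix~$N$ and the~$\matrixsize{2n}{w}$ matrix~$M$ have their entries in an arbitrary associative $\K$-algebra~$\R$.

Call~${x_{0},\dots,x_{n-1},x'_{0},\dots,x'_{n-1}}$ the columns of~$N$, and ${y_{0},\dots,y_{n-1},y'_{0},\dots,y'_{n-1}}$ the rows of~$M$.
This divides the product into two halves:
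\begin{equation}\label{eq:halves}
  N\cdot M=\sum_{k=0}^{n-1}x_{k}\,y_{k}+\sum_{i=0}^{n-1}x'_{i}\,y'_{i}.
\end{equation}

\begin{notations}\label{not:type}---
From now on, indices range over~$\Z$ unless bounds are shown, and every sum has finitely many non-zero terms.
A family with one or several indices has \emph{type}~$\tau$ if adding~$n$ to all its indices simultaneously multiplies it by~$\tau$.
It is \emph{periodic} if it has type~$1$.
We extend~$x$ and~$x'$ to sequences of type~$\theta$, and~$y$ and~$y'$ to sequences of type~$\theta^{-1}$.
\end{notations}

We shall express the columns in a basis that slides.
By a \emph{frame} of dimension~$u$ we mean a periodic sequence of column vectors~${a_{j}\in\K^{u}}$ such that, among any~${u+1}$ consecutive terms, every~$u$ are linearly independent.
Frames exist because~${n>u}$.
Indeed, let~$(\xi_{j})$ be a periodic sequence taking~$n$ distinct values in~$\K$, and put~${a_{j}=\Transpose{(1,\xi_{j},\dots,\xi_{j}^{u-1})}}$.

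Fix a frame.
For each~$i$, the vectors~${a_{i-u},\dots,a_{i}}$ satisfy a linear relation in which no coefficient is zero.
We choose these relations periodically.
This gives a periodic family of scalars~$\lambda_{ij}$ such that
\begin{equation}\label{eq:lambda}
  \sum_{j}\lambda_{ij}\,a_{j}=0\ \textrm{ for all }i,
  \qquad
  \lambda_{ij}\neq0\iff j\leq i\leq j+u.
\end{equation}
We also need the partial sums of these relations:
\begin{equation}\label{eq:p}
  p_{ij}=\sum_{l<j}\lambda_{il}\,a_{l}=-\sum_{l\geq j}\lambda_{il}\,a_{l}.
\end{equation}
The two expressions in~(\ref{eq:p}) show that
\begin{equation}\label{eq:pfacts}
  p_{i,j+1}-p_{ij}=\lambda_{ij}\,a_{j},
  \qquad
  p_{ij}=0\ \textrm{ unless }\ j\leq i\leq j+u-1.
\end{equation}
Finally, as~${a_{i-u},\dots,a_{i-1}}$ is a basis, there is a unique row vector~$\alpha_{i}$ such that
\begin{equation}\label{eq:alpha}
  \lambda_{i,i-u}\,\alpha_{i}\,a_{i-u}=1,
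  \qquad
  \alpha_{i}\,a_{l}=0\ \textrm{ for }\ i-u<l<i.
\end{equation}
The families~$p_{ij}$ and~$\alpha_{i}$ are periodic.

\begin{lemma}\label{lem:dual}---
For every~$j$, we have
\begin{equation}\label{eq:dual}
  \sum_{i}p_{ij}\,\alpha_{i}=I_{u}
  \qquad\textrm{and}\qquad
  \sum_{i}\lambda_{ij}\,\alpha_{i}=0.
\end{equation}
\end{lemma}
\begin{proof}
Let~$h$ and~$i$ lie in~${\{j,\dots,j+u-1\}}$.
The first expression in~(\ref{eq:p}) involves only the~$a_{l}$ with~${i-u\leq l\leq j-1}$.
By~(\ref{eq:alpha}), it gives~${\alpha_{i}\,p_{ij}=1}$, and~${\alpha_{h}\,p_{ij}=0}$ for~${h<i}$.
The second expression involves only the~$a_{l}$ with~${j\leq l\leq i}$.
When~${h>i}$, all these indices satisfy~${h-u<l<h}$, so again~${\alpha_{h}\,p_{ij}=0}$.

Thus the~$u$ vectors~$p_{ij}$ and the~$u$ forms~$\alpha_{i}$ are dual bases.
With~(\ref{eq:pfacts}), this proves the first relation.
Subtracting this relation for~$j$ from the one for~${j+1}$ gives~${a_{j}\sum_{i}\lambda_{ij}\,\alpha_{i}=0}$.
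The second relation follows since~${a_{j}\neq0}$.
\end{proof}

For the frame built from the~$\xi_{j}$, this lemma is a form of Marsden's identity for B-splines~\cite{marsden:1970}.
Cyclic sequences of vectors whose consecutive terms form bases were already used in~\cite{hopcroft:1971}.
The next lemma is the only place where the twist is needed.

\begin{lemma}\label{lem:spread}---
Let~${\tau\in\K\setminus\{0,1\}}$ and let~$(z_{i})$ be a sequence of type~$\tau$ of column vectors in~$\R^{u}$.
There is a family~${s_{ij}\in\R}$ of type~$\tau$, made of fixed $\K$-linear combinations of the entries of~${z_{0},\dots,z_{n-1}}$, such that
\begin{equation}\label{eq:spread}
  \sum_{i}\lambda_{ij}\,s_{ij}=0\ \textrm{ for all }j,
  \qquad
  \sum_{j}\lambda_{ij}\,a_{j}\,s_{ij}=z_{i}\ \textrm{ for all }i.
\end{equation}
\end{lemma}
\begin{proof}
The sequence~${Z_{i}=(z_{i}+\dots+z_{i+n-1})/(1-\tau)}$ has type~$\tau$ and satisfies ${Z_{i}-Z_{i+1}=z_{i}}$.
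Consider the periodic family of row vectors~${\pi_{ij}=\sum_{l\geq i}\lambda_{lj}\,\alpha_{l}}$.
By~(\ref{eq:lambda}) and the second relation in~(\ref{eq:dual}), we have~${\pi_{ij}=0}$ unless~${j<i\leq j+u}$.
Hence, for every~$i$,
\begin{equation}\label{eq:pi}
  \sum_{j}a_{j}\,\pi_{ij}
  =\sum_{l\geq i}\sum_{j<i}\lambda_{lj}\,a_{j}\,\alpha_{l}
  =\sum_{l\geq i}p_{li}\,\alpha_{l}=I_{u}.
\end{equation}
The element~${\pi_{ij}Z_{i}-\pi_{i+1,j}Z_{i+1}}$ vanishes unless~${j\leq i\leq j+u}$, that is, unless~${\lambda_{ij}\neq0}$.
We can therefore define~$s_{ij}$ by
\begin{equation}\label{eq:s}
  \lambda_{ij}\,s_{ij}=\pi_{ij}\,Z_{i}-\pi_{i+1,j}\,Z_{i+1},
\end{equation}
with~${s_{ij}=0}$ when~${\lambda_{ij}=0}$.
This family has type~$\tau$.
The sum of~(\ref{eq:s}) over~$i$ telescopes to zero.
Multiplying~(\ref{eq:s}) by~$a_{j}$ and summing over~$j$ gives~${Z_{i}-Z_{i+1}=z_{i}}$, by~(\ref{eq:pi}).
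\end{proof}

\begin{remark}---
The lemma is false for~${\tau=1}$.
In that case, summing~(\ref{eq:spread}) over a period forces~${z_{0}+\dots+z_{n-1}=0}$.
Without the twist, one column in each half of~(\ref{eq:halves}) would thus be lost to padding.
\end{remark}

We apply Lemma~\ref{lem:spread} to~${z_{i}=x'_{i}}$ with~${\tau=\theta}$, and keep the name~$s_{ij}$ for the result.

We then repeat the whole construction in transposed form, starting from a frame of row vectors~$b_{j}$ of dimension~$w$.
The counterparts of~$\lambda_{ij}$, $p_{ij}$ and~$\alpha_{i}$ are scalars~$\mu_{kj}$, row vectors~$q_{kj}$ and column vectors~$\beta_{k}$.
On this side we apply Lemma~\ref{lem:spread} to the rows~$y_{k}$ with~${\tau=\theta^{-1}}$, and call the result~$t_{kj}$.

\begin{facts}\label{facts}---
The following relations hold for all values of the free indices:
\begin{subequations}
\begin{align}
  \label{eq:F1}
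  p_{i,j+1}-p_{ij}&=\lambda_{ij}\,a_{j}, & q_{k,j+1}-q_{kj}&=\mu_{kj}\,b_{j},\\
  \label{eq:F2}
  \sum_{i}p_{ij}\,\alpha_{i}&=I_{u}, & \sum_{k}\beta_{k}\,q_{kj}&=I_{w},\\
  \label{eq:F3}
  \sum_{i}\lambda_{ij}\,\alpha_{i}&=0, & \sum_{k}\mu_{kj}\,\beta_{k}&=0,\\
  \label{eq:F4}
  \sum_{i}\lambda_{ij}\,s_{ij}&=0, & \sum_{k}\mu_{kj}\,t_{kj}&=0,\\
  \label{eq:F5}
  \sum_{j}\lambda_{ij}\,a_{j}\,s_{ij}&=x'_{i}, & \sum_{j}\mu_{kj}\,t_{kj}\,b_{j}&=y_{k}.
\end{align}
\end{subequations}
Moreover, ${p_{ij}=0}$ unless~${j\leq i<j+u}$, and~${q_{kj}=0}$ unless~${j\leq k<j+w}$.
\end{facts}

\section{Conquer}\label{sec:conquer}
The multiplications of the algorithm are
\begin{equation}\label{eq:products}
  m_{ijk}=\big(\alpha_{i}\,x_{k}+s_{ij}\big)\cdot\big(t_{kj}+y'_{i}\,\beta_{k}\big).
\end{equation}
The left factor is a linear form in the entries of~$N$, and the right factor is a linear form in the entries of~$M$.
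The product~$m_{ijk}$ enters the result with the constant~$\matrixsize{u}{w}$ matrix
\begin{subequations}
\begin{align}
  \label{eq:E1}
  E_{ijk}&=p_{i,j+1}\,q_{k,j+1}-p_{ij}\,q_{kj}\\
  \label{eq:E2}
  &=\mu_{kj}\,p_{ij}\,b_{j}+\lambda_{ij}\,a_{j}\,q_{k,j+1},
\end{align}
\end{subequations}
where the second form follows from~(\ref{eq:F1}).

\begin{lemma}\label{lem:count}---
For each~$j$, at most~${uw+u+w-1}$ pairs~$(i,k)$ satisfy~${E_{ijk}\neq0}$.
All of them lie in the window~${j\leq i\leq j+u}$, ${j\leq k\leq j+w}$.
\end{lemma}
\begin{proof}
The first term of~(\ref{eq:E1}) vanishes unless~${j<i\leq j+u}$ and~${j<k\leq j+w}$.
The second vanishes unless~${j\leq i<j+u}$ and~${j\leq k<j+w}$.
Both rectangles lie in the window, and neither contains its corners~${(j,j+w)}$ and~${(j+u,j)}$.
This leaves~${(u+1)(w+1)-2}$ pairs.
\end{proof}

\begin{lemma}\label{lem:identity}---
We have
\begin{equation}\label{eq:identity}
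  N\cdot M=\sum_{j=0}^{n-1}\sum_{i,k}m_{ijk}\,E_{ijk}.
\end{equation}
\end{lemma}
\begin{proof}
Expanding~(\ref{eq:products}) splits~${m_{ijk}E_{ijk}}$ into four summands:
\begin{subequations}
\begin{align}
  \label{eq:S1}
  m_{ijk}\,E_{ijk}&=(\alpha_{i}\,x_{k})\,(y'_{i}\,\beta_{k})\,E_{ijk}\\
  \label{eq:S2}
  &\quad+s_{ij}\,t_{kj}\,E_{ijk}\\
  \label{eq:S3}
  &\quad+(\alpha_{i}\,x_{k})\,t_{kj}\,E_{ijk}\\
  \label{eq:S4}
  &\quad+s_{ij}\,(y'_{i}\,\beta_{k})\,E_{ijk}.
\end{align}
\end{subequations}
In each summand the three factors have types~$\theta$, $\theta^{-1}$ and~$1$, so each summand is periodic.
The range of summation in~(\ref{eq:identity}) contains one triple from each orbit of the translation by~$(n,n,n)$.
The same is true if we restrict~$i$, or~$k$, to~${\{0,\dots,n-1\}}$ and leave the other two indices free.
We may therefore choose which index to restrict, separately for each summand.

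\begin{itemize}
\item For~(\ref{eq:S1}), we restrict~$i$ and sum first over~$j$.
Only~$E_{ijk}$ depends on~$j$.
The sum~${\sum_{j}E_{ijk}}$ telescopes by~(\ref{eq:E1}), and~${p_{ij}\,q_{kj}=0}$ for all but finitely many~$j$.
The contribution is zero.

\item For~(\ref{eq:S2}), we restrict~$j$ and use~(\ref{eq:E2}).
By~(\ref{eq:F4}), the part containing~$\mu_{kj}$ vanishes when summed over~$k$, and the part containing~$\lambda_{ij}$ vanishes when summed over~$i$.
The contribution is zero.

\item For~(\ref{eq:S3}), we restrict~$k$ and sum first over~$i$.
By~(\ref{eq:E2}), (\ref{eq:F2}) and~(\ref{eq:F3}), this gives
\[
  \mu_{kj}\Big(\sum_{i}p_{ij}\,\alpha_{i}\Big)x_{k}\,t_{kj}\,b_{j}
  +a_{j}\Big(\sum_{i}\lambda_{ij}\,\alpha_{i}\Big)x_{k}\,t_{kj}\,q_{k,j+1}
  =x_{k}\,\mu_{kj}\,t_{kj}\,b_{j}.
\]
By~(\ref{eq:F5}), the sum over~$j$ is~${x_{k}\,y_{k}}$.
The contribution is the first half of~(\ref{eq:halves}).

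\item For~(\ref{eq:S4}), we restrict~$i$ and sum first over~$k$.
The same relations give
\[
  p_{ij}\,s_{ij}\,y'_{i}\Big(\sum_{k}\mu_{kj}\,\beta_{k}\Big)b_{j}
  +\lambda_{ij}\,a_{j}\,s_{ij}\,y'_{i}\Big(\sum_{k}\beta_{k}\,q_{k,j+1}\Big)
  =\lambda_{ij}\,a_{j}\,s_{ij}\,y'_{i}.
\]
By~(\ref{eq:F5}), the sum over~$j$ is~${x'_{i}\,y'_{i}}$.
The contribution is the second half of~(\ref{eq:halves}).
\end{itemize}
In these computations the entries of~$N$ always stay to the left of those of~$M$, so no commutativity is used.
\end{proof}

By Lemma~\ref{lem:count}, formula~(\ref{eq:identity}) needs at most~${n(uw+u+w-1)}$ of the products~(\ref{eq:products}).
This proves~(\ref{eq:main}).

\section{An algorithm for multiplying~$\matrixsize{7}{16}$ by~$\matrixsize{16}{7}$ matrices}\label{sec:example}
Suppose that~${u+1}$ and~${w+1}$ divide~$n$, as they do for~${u=w=7}$ and~${n=8}$.
We take~${\K=\Q}$ and~${\theta=-1}$.

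We pad~$N$ with one row so that each column has sum zero, and~$M$ with one column so that each row has sum zero.
The original product is recovered by peeling the last row and the last column off the padded product.
This identifies~$\K^{u}$ with the vectors of sum zero in~$\K^{u+1}$.
We index the standard basis~$e_{l}$ of~$\K^{u+1}$ modulo~${u+1}$, and the standard basis~$f_{l}$ of row vectors of length~${w+1}$ modulo~${w+1}$.
We write~$z[l]$ for the coordinate of index~$l$ of a vector~$z$.

The vectors~${a_{j}=e_{j-1}-e_{j}}$ form a frame, for which all the non-zero~$\lambda_{ij}$ can be taken equal to~$1$.
Formulas~(\ref{eq:p}) and~(\ref{eq:alpha}) become
\[
  p_{ij}=e_{i}-e_{j-1}\ \textrm{ for }\ j-1\leq i\leq j+u,
  \qquad
  \alpha_{i}\,z=z[i].
\]
We treat the other side in the same way, with~${b_{j}=f_{j-1}-f_{j}}$.
Recall that the four sequences~$x,x',y,y'$ now change sign when~$n$ is added to their index.
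For~${0\leq j<n}$, ${j\leq i\leq j+u}$ and~${j\leq k\leq j+w}$, the algorithm reads:
\begin{equation}\label{eq:explicit}
\begin{aligned}
  X_{i}&=\tfrac12\,(x'_{i}+\dots+x'_{i+n-1}),\qquad
  Y_{k}=\tfrac12\,(y_{k}+\dots+y_{k+n-1}),\\
  s_{ij}&=\sum_{l=i}^{j+u}X_{i}[l]-\sum_{l=i+1}^{j+u}X_{i+1}[l],\\
  t_{kj}&=\sum_{l=k}^{j+w}Y_{k}[l]-\sum_{l=k+1}^{j+w}Y_{k+1}[l],\\
  m_{ijk}&=\big(x_{k}[i]+s_{ij}\big)\cdot\big(t_{kj}+y'_{i}[k]\big),\\
  E_{ijk}&=(e_{i}-e_{j})(f_{k}-f_{j})-(e_{i}-e_{j-1})(f_{k}-f_{j-1}).
\end{aligned}
\end{equation}
The padded product is the sum of the~${m_{ijk}E_{ijk}}$.
All coefficients lie in~$\Z[1/2]$, so the identity holds in every ring in which~$2$ is invertible.
This completes the proof of Proposition~\ref{prop:main}.

For~${u=w=7}$ and~${n=8}$ there are~$8^{3}$ triples~$(i,j,k)$, and~${E_{ijk}=0}$ for~$16$ of them.
The algorithm thus uses~$496$ multiplications instead of~$784$.
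Taking the Kronecker product of its three cyclic permutations gives~${\Rank{784}{784}{784}\leq496^{3}}$ over~$\Q$.
Its recursive use therefore has exponent
\[
  3\log496/\log784<2.794,
\]
to be compared with~${\log_{2}7\approx2.807}$ for Strassen's algorithm~\cite{strassen:1969}.

\section{An algorithm over any ring for the format~${u\times w\times uw}$}\label{sec:ring}
The construction above needs an even long size and some divisions.
When the long size is~$uw$, a different pairing of the products avoids both restrictions and has the same cost per column.

\begin{proposition}\label{prop:ring}---
Over any ring, a~$\matrixsize{u}{w}$ matrix can be multiplied by a~$\matrixsize{w}{uw}$ matrix using~${uw\,(uw+u+w-1)/2}$ multiplications, by a bilinear algorithm with coefficients in~${\{-1,0,1\}}$.
\end{proposition}
\begin{proof}
In this proof, $i$ and~$k$ range over~${\{1,\dots,u\}}$, while~$j$ and~$l$ range over~${\{1,\dots,w\}}$.
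Let~$x_{il}$ be the entries of the first matrix.
We label the columns of the second matrix by the pairs~$(i,j)$ and write~$y^{ij}_{l}$ for their entries.
Form the products
\begin{align*}
  D^{ij}&=x_{ij}\cdot\sum_{l}y^{ij}_{l},\\
  F^{ij}_{l}&=(x_{il}-x_{ij})\cdot y^{ij}_{l} && (l\neq j),\\
  G^{ij}_{kl}&=(x_{kl}-x_{ij})\cdot\big(y^{ij}_{l}-y^{kl}_{j}\big) && (k\neq i,\ l\neq j),\\
  H^{ij}_{k}&=(x_{kj}-x_{ij})\cdot\Big(y^{ij}_{j}+\sum_{l\neq j}y^{kl}_{j}\Big) && (k\neq i).
\end{align*}
Since~${G^{ij}_{kl}=G^{kl}_{ij}}$, their number is
\[
  uw\Big(1+(w-1)+\frac{(u-1)(w-1)}{2}+(u-1)\Big)=\frac{uw\,(uw+u+w-1)}{2}.
\]
The entry of the product in row~$i$ and column~$(i,j)$ is~${D^{ij}+\sum_{l\neq j}F^{ij}_{l}}$.
For~${k\neq i}$, expanding gives
\[
  D^{ij}+H^{ij}_{k}+\sum_{l\neq j}G^{ij}_{kl}
  =\sum_{l}x_{kl}\,y^{ij}_{l}+\sum_{l\neq j}(x_{kj}-x_{kl})\,y^{kl}_{j}.
\]
The first sum on the right is the entry in row~$k$ and column~$(i,j)$.
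The second is~${\sum_{l\neq j}F^{kl}_{j}}$, which has already been computed.
\end{proof}

\section{Concluding remarks}
Odd long sizes can be reached by adding formats.

\begin{corollary}\label{cor:odd}---
Over an infinite field, for every odd~${v\geq2\max(u,w)+3}$,
\[
  \Rank{u}{v}{w}\leq\frac{v-1}{2}\,(uw+u+w-1)+uw.
\]
If moreover~$u$ and~$w$ are odd and~${v\geq uw+2\max(u,w)+2}$, then
\[
  \Rank{u}{v}{w}\leq\frac{v}{2}\,(uw+u+w-1).
\]
\end{corollary}
\begin{proof}
For the first bound, apply Proposition~\ref{prop:main} to~${v-1}$ of the inner indices and the trivial algorithm to the last one.
For the second, apply Proposition~\ref{prop:ring}, with the sizes permuted, to~$uw$ of the inner indices.
Then apply Proposition~\ref{prop:main} to the remaining~${v-uw}$, which is an even number.
\end{proof}

The bound~(\ref{eq:main}) is not always the best one known.
For~${u=w=3}$, Smirnov's bound~${\Rank{3}{3}{6}\leq40}$~\cite{smirnov:2013} is cheaper per column, and its exponent is smaller than that of Section~\ref{sec:example}.
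For large sizes, the aggregation of three products~\cite{pan:1982,schwartz:2025} and the asymptotic methods for rectangular matrices~\cite{coppersmith:1982} take over.
The interest of~(\ref{eq:main}) lies in the range of the catalogue~\cite{catalogue}, where it applies over~$\Q$ to~$455$ formats with all sizes between~$3$ and~$32$.

The hypothesis~${n>\max(u,w)}$ serves only to provide the two frames.
We do not know how far it can be weakened.
If~(\ref{eq:main}) held for square formats, it would give~${\Rank{6}{6}{6}\leq141}$ and~${\Rank{8}{8}{8}\leq316}$, which our method does not reach.

\appendix
\section{Summary of the bounds obtained}
The table lists bounds over~$\Q$ that follow from this note, for sizes up to~$16$.
The last column gives an earlier bound when we can quote one from~\cite{sedoglavic:2017,perminov:2026a,perminov:2026b}, and an empty cell means that no comparison is made.
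The catalogue~\cite{catalogue} is updated often, and it may contain values below those quoted, in particular below those of 2017.
A dagger marks a value that, to our knowledge, had already been reached through computer search.

\begin{longtable}[c]{c|rrll}
format & bound & trivial & origin & earlier bound\\\hline
\endhead
$\Rank{3}{4}{10}$ & $90$ & $120$ & Proposition~\ref{prop:main} & $96$~\cite{sedoglavic:2017}\\
$\Rank{3}{4}{12}$ & ${}^{\dagger}108$ & $144$ & Proposition~\ref{prop:main} & $114$~\cite{sedoglavic:2017}\\
$\Rank{3}{4}{14}$ & ${}^{\dagger}126$ & $168$ & Proposition~\ref{prop:main} & \\
$\Rank{3}{4}{16}$ & $144$ & $192$ & Proposition~\ref{prop:main} & \\
$\Rank{3}{5}{12}$ & $132$ & $180$ & Proposition~\ref{prop:main} & $140$~\cite{sedoglavic:2017}\\
$\Rank{3}{5}{14}$ & $154$ & $210$ & Proposition~\ref{prop:main} & \\
$\Rank{3}{5}{15}$ & $165$ & $225$ & Proposition~\ref{prop:ring} & \\
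$\Rank{3}{5}{16}$ & $176$ & $240$ & Proposition~\ref{prop:main} & \\
$\Rank{3}{6}{14}$ & $182$ & $252$ & Proposition~\ref{prop:main} & \\
$\Rank{3}{6}{16}$ & $208$ & $288$ & Proposition~\ref{prop:main} & \\
$\Rank{3}{7}{16}$ & $240$ & $336$ & Proposition~\ref{prop:main} & \\
$\Rank{4}{4}{10}$ & ${}^{\dagger}115$ & $160$ & Proposition~\ref{prop:main} & $115$~\cite{perminov:2026a}\\
$\Rank{4}{4}{12}$ & $138$ & $192$ & Proposition~\ref{prop:main} & $147$~\cite{sedoglavic:2017}\\
$\Rank{4}{4}{14}$ & $161$ & $224$ & Proposition~\ref{prop:main} & \\
$\Rank{4}{4}{16}$ & $184$ & $256$ & Proposition~\ref{prop:main} or~\ref{prop:ring} & \\
$\Rank{4}{5}{12}$ & $168$ & $240$ & Proposition~\ref{prop:main} & $174$~\cite{perminov:2026a}\\
$\Rank{4}{5}{13}$ & $188$ & $260$ & Corollary~\ref{cor:odd} & $191$~\cite{perminov:2026a}\\
$\Rank{4}{5}{14}$ & $196$ & $280$ & Proposition~\ref{prop:main} & $206$~\cite{perminov:2026a}\\
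$\Rank{4}{5}{15}$ & $216$ & $300$ & Corollary~\ref{cor:odd} & $221$~\cite{perminov:2026a}\\
$\Rank{4}{5}{16}$ & $224$ & $320$ & Proposition~\ref{prop:main} & $235$~\cite{perminov:2026a}\\
$\Rank{4}{6}{14}$ & $231$ & $336$ & Proposition~\ref{prop:main} & \\
$\Rank{4}{6}{16}$ & $264$ & $384$ & Proposition~\ref{prop:main} & \\
$\Rank{4}{7}{16}$ & $304$ & $448$ & Proposition~\ref{prop:main} & \\
$\Rank{5}{5}{12}$ & ${}^{\dagger}204$ & $300$ & Proposition~\ref{prop:main} & $208$~\cite{perminov:2026a}\\
$\Rank{5}{5}{14}$ & $238$ & $350$ & Proposition~\ref{prop:main} & $248$~\cite{perminov:2026a}\\
$\Rank{5}{5}{15}$ & $263$ & $375$ & Corollary~\ref{cor:odd} & $266$~\cite{perminov:2026a}\\
$\Rank{5}{5}{16}$ & $272$ & $400$ & Proposition~\ref{prop:main} & $284$~\cite{perminov:2026a}\\
$\Rank{5}{6}{14}$ & $280$ & $420$ & Proposition~\ref{prop:main} & \\
$\Rank{5}{6}{16}$ & $320$ & $480$ & Proposition~\ref{prop:main} & \\
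$\Rank{5}{7}{16}$ & $368$ & $560$ & Proposition~\ref{prop:main} & \\
$\Rank{6}{6}{14}$ & $329$ & $504$ & Proposition~\ref{prop:main} & \\
$\Rank{6}{6}{16}$ & $376$ & $576$ & Proposition~\ref{prop:main} & \\
$\Rank{6}{7}{16}$ & $432$ & $672$ & Proposition~\ref{prop:main} & \\
$\Rank{7}{7}{16}$ & $496$ & $784$ & Proposition~\ref{prop:main} & \\
$\Rank{7}{14}{16}$ & $992$ & $1568$ & ${2\,\Rank{7}{7}{16}}$ & $1022$~\cite{perminov:2026b}
\end{longtable}

\end{document}
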